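# Identification of Triage Score Utilities: A Proof by Proportionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A triage score supports decisions whose utility depends on what would have happened under every available option. The main theorem of Imai, Shin, Greiner, and Halen (2026) identifies the expectation of such a utility when it is additive in the potential outcomes. We give a simpler proof of the full theorem. One application of the multiplication rule shows that each unobserved vector of probabilities in the estimand is proportional to an observed vector. Comparing their totals yields the identification formula. We also obtain short derivations of the accompanying results for human decisions and for the estimated utility of a fixed rule.

## 1 Introduction

Judges and physicians increasingly decide with an algorithm's advice at hand. Whether they decide well depends partly on outcomes that nobody sees. Cash bail followed by no rearrest, for example, may have prevented a crime or may have been needless. The triage score framework of Imai et al. (2026) distinguishes these cases by letting utility depend on all potential outcomes. Its main result, their Theorem 1, expresses the expected value of an additive utility in terms of observable probabilities.

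That theorem differs from ordinary covariate adjustment in one respect. The judge's decision is assumed unconfounded within each arm of an experiment that provides or withholds the advice, but the formula pools the arms. A proof must therefore remove the arm indicator for two decisions: the one under evaluation and the one that generated the data.

In this paper, we do both with a single factorization, which also delivers the formula. Among cases with the same covariates and recommendation, either decision selects cases at a rate unrelated to their potential outcomes. Any two selected groups thus have proportional outcome counts, and the group whose outcomes are recorded determines the other. The original proof is already elementary, and our contribution is to remove its intermediate steps. The new proof, in Appendix B.1, consists of two displayed equations and invokes no earlier result.

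Section 2 illustrates the idea and defines the estimand. Section 3 states the theorem, compares the proofs, and treats human decisions and estimation. Section 4 concludes.

### Related Literature

Counterfactual utilities are defined on the principal strata of Frangakis and Rubin (2002). Koch and Imai (2025) show that additivity characterizes those with identifiable expectations, and Koch et al. (2026) axiomatize this class. The experimental design follows Ben-Michael et al. (2025).

The closest arguments are Appendix B.1 of Imai et al. (2026) and Proposition 1 of Koch and Imai (2025), whose way of writing an additive utility we borrow. The latter result has a single conditioning set and no experimental arm. It belongs to the standard theory of adjustment under unconfoundedness (Rosenbaum and Rubin, 1983; see Susmann and D'Alessandro, 2026, Appendix A, for a recent derivation with stochastic rules).

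The device we use is also classical. Rubin (1976, 1978) observed that a selection probability free of the missing values cancels upon normalization. This is the factorization form of conditional independence (Dawid, 1979). We apply it to the arm and the decision together, as one selection mechanism.

## 2 Triage Score

### 2.1 Binary Case

Consider 200 hypothetical defendants with identical covariates and recommendations, 50 of whom would be rearrested if released. A fair coin determines whether the judge sees the recommendation. The judge releases with probability 0.4 if so and 0.2 if not, giving an overall rate of 0.3. A proposed rule instead imposes cash bail with probability 0.4.

| Group | No rearrest if released | Rearrest if released | Total |
|---|---|---|---|
| All defendants | 150 | 50 | 200 |
| Released by the judge | **45** | **15** | 60 |
| Cash bail from the judge | 105 | 35 | 140 |
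| Cash bail from the proposed rule | 60 | 20 | 80 |

**Table 1:** Expected counts. Only the totals and the bold entries are observable.

Every row of Table 1 is a multiple of the first. Each can therefore be recovered by rescaling the bold row to the appropriate total. The general proof formalizes exactly this calculation.

### 2.2 General Case

Let decisions, outcomes, and recommendations take values in finite sets $\mathcal D$, $\mathcal Y$, and $\mathcal R$. Write $\mathbf Y=(Y(k))_{k\in\mathcal D}$ for the potential outcomes.

**Definition 1 (Additive counterfactual utility).** Given real numbers $u_y^d$ and $\tilde u_y^k$, set

$$
u(d,\mathbf y)=u^d_{y_d}+\sum_{k\ne d}\tilde u^k_{y_k}=\sum_{k\in\mathcal D}w_k(d,y_k),
$$

where $w_k(d,y)$ equals $u_y^d$ if $k=d$ and $\tilde u_y^k$ otherwise. The expected utility of a decision $D^*$ is $\overline U(u;D^*)=\mathbb E[u(D^*,\mathbf Y)]$.

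## 3 Statistical Evaluation

### 3.1 Assumptions and Nonparametric Identification

Each case has covariates $X$, whose distribution is unrestricted, and a recommendation $R$. The indicator $Z\in\{0,1\}$ records whether the recommendation is shown. The judge would decide $D(z)$ in arm $z$, and the observed decision is $D=D(Z)$. The assumptions are those of Imai et al. (2026).

**Assumption 1 (Single-blinded and unconfounded treatment assignment).**

- (a) The arm affects the outcome only through the decision, so that $Y=Y(D)$.
- (b) $Z\perp\!\!\!\perp (R,D(0),D(1),\mathbf Y)\mid X$.
- (c) $\Pr(Z=1\mid X)$ is almost surely bounded away from zero and one.

**Assumption 2 (Unconfoundedness of decision).** $\mathbf Y\perp\!\!\!\perp D\mid X,Z,R$.

**Assumption 3 (Decision positivity).** For some $\lambda_D>0$ and all $d$, $\Pr(D=d\mid X,Z,R)\ge\lambda_D$ almost surely.

Under these conditions, the main theorem reads as follows.

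**Theorem 1 (Identification of expected utility; Imai et al., 2026).** *Let $u$ be additive and let Assumptions 1–3 hold. If $D^*$ is a function of $(R,X)$, or if $\mathbf Y\perp\!\!\!\perp D^*\mid X,Z,R$, then*

$$
\begin{aligned}
\overline U(u;D^*)=\mathbb E\Bigg[\sum_{d,r,y}\bigg\{&u_y^d\Pr(Y=y\mid D=d,R=r,X)\\
&+\sum_{k\ne d}\tilde u_y^k\Pr(Y=y\mid D=k,R=r,X)\bigg\}\Pr(D^*=d,R=r\mid X)\Bigg].
\end{aligned}\tag{1}
$$

Appendix B.1 contains the proof. Taking $D^*$ to be the recommended decision evaluates the algorithm acting alone. The next result, also due to Imai et al. (2026), evaluates the judge with and without advice.

**Corollary 1 (Human decisions).** *Under Assumptions 1–3, for $z=0,1$,*

$$
\overline U(u;D(z))=\mathbb E\Bigg[\sum_{k,d,r,y}w_k(d,y)\Pr(Y=y\mid D=k,R=r,Z=z,X)\Pr(D=d,R=r\mid Z=z,X)\Bigg].
$$

Comparing these two utilities requires fewer assumptions.

**Corollary 2 (Difference in expected utility).** *Let $v(d,y)=u^d_y-\tilde u^d_y$. Under Assumption 1 alone, and for any number of decision levels,*

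$$
\overline U(u;D(1))-\overline U(u;D(0))=\mathbb E\big[\mathbb E\{v(D,Y)\mid Z=1,X\}-\mathbb E\{v(D,Y)\mid Z=0,X\}\big].
$$

Both corollaries are proved in Appendix B.2. Imai et al. (2026, Appendix B.3) identify this difference from Assumption 1 when decisions are binary or when $\tilde u_y^k$ does not depend on $k$. Corollary 2 removes these restrictions. Its proof uses a cancellation known for binary decisions (Ben-Michael et al., 2025; Koch and Imai, 2025), which extends because $\tilde u_y^k$ does not depend on the decision actually taken.

### 3.2 Comparison with the Existing Proofs

The proof of Imai et al. (2026) has four stages:

1. Expand the expected utility over principal strata, and marginalize to pairs $(D^*,Y(k))$.
2. Condition on $(R,Z)$ and factor the law of each pair.
3. Derive $Y(k)\perp\!\!\!\perp Z\mid X,R$, and use it to sum out $Z$.
4. Replace $\Pr(Y(k)=y\mid X,R)$ by $\Pr(Y=y\mid D=k,X,R)$.

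The fourth stage is attributed there to consistency and Assumption 2. The equality is correct, but Assumption 2 conditions on $Z$ and does not suffice for it (see Appendix A). A complete version of that proof must eliminate $Z$ a second time, now for $D$.

Starting from Koch and Imai (2025), or from the standard adjustment formula, does not avoid this work. One first uses the weak union and contraction rules to show that $D$ and $D^*$ are unconfounded given $(X,R)$. One then needs the iterated-expectation argument behind the adjustment formula itself.

Both routes connect the target to the data through the intermediate distribution of $Y(k)$ given $(X,R)$. Our proof compares the target with the data directly. Each independence assumption enters with the conditioning set under which it is stated, so no conditional independence calculus is needed. The sum over $Z$ is never evaluated, because it only contributes a constant of proportionality.

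### 3.3 Evaluating Decisions

The arm probability also cancels in estimation. Let $D^*$ be a known function of $(R,X)$. Put $S=(Z,R,X)$, $p_k(S)=\Pr(D=k\mid S)$, and $m_{ky}(S)=\Pr(Y=y\mid D=k,S)$.

In the augmented inverse probability weighting estimator of Imai et al. (2026, Section 4.2), the estimated arm probability $\hat e$ appears only through

$$
\hat m\hat e+\hat m(\mathbb 1\{Z=z\}-\hat e)=\hat m\,\mathbb 1\{Z=z\}.
$$

After summing over $z$ and $r$, their estimator $\widehat U$ is thus the sample mean of

$$
\hat\phi=\sum_{k,y}w_k(D^*,y)\left\{\hat m_{ky}(S)+\frac{\mathbb 1\{D=k\}}{\hat p_k(S)}\big(\mathbb 1\{Y=y\}-\hat m_{ky}(S)\big)\right\}.
$$

Let $\phi$ denote this expression at the true $m_{ky}$ and $p_k$.

**Theorem 2 (Asymptotic normality; Imai et al., 2026).** *Let Assumptions 1–3 hold for $n$ independent and identically distributed cases. Suppose that $\hat m_{ky}$ and $\hat p_k$ are cross-fitted over a fixed number of folds, are uniformly consistent, and satisfy*

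$$
\|(\hat p_k-p_k)(z,r,\cdot)\|_2\,\|(\hat m_{ky}-m_{ky})(z,r,\cdot)\|_2=o_p(n^{-1/2})
$$

*for all $z,r,k,y$, with norms taken under the law of $X$. Then $\sqrt n\{\widehat U-\overline U(u;D^*)\}\xrightarrow{d}N(0,\operatorname{Var}\phi)$.*

Once $\hat e$ has cancelled, the usual argument applies (Chernozhukov et al., 2018; Kennedy, 2024), and Appendix B.3 writes it out. We have made cross-fitting explicit, whereas the original proof relies on it through its appeal to Kennedy (2024). The original statement also mentions estimated stochastic rules without specifying an estimator, and we do not treat that extension. Neither qualification concerns Theorem 1.

## 4 Concluding Remarks

An additive counterfactual utility is identified because it involves one potential outcome at a time, and the counts of each potential outcome are proportional across decision groups. This observation accounts for the realized terms, the counterfactual terms, and the pooling of arms at once. A natural next step is a sensitivity analysis in which the selection rate may vary with the potential outcome by a bounded factor.

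## A Additional Discussions about Assumptions

**Conventions.** We write $\Pr_x$ for probability given $X=x$. All other variables are finite-valued, so $\Pr_x$ is a finite table. The assumptions are finitely many relations among its entries, and they hold simultaneously outside one null set of $x$, which we discard. A probability conditional on an event of $\Pr_x$-probability zero is set to zero.

**Pooling the arms requires Assumption 1(b).** Let $X$ and $R$ be constant, and let $Z=Y(0)=Y(1)=V$ for a fair coin $V$. Take $\Pr(D=1\mid V)=(1+2V)/4$. Consistency and Assumptions 2 and 3 hold, yet $\Pr(Y(1)=1)=1/2$ while $\Pr(Y=1\mid D=1)=3/4$.

## B Main Identification Results

### B.1 Proof of Theorem 1

A function of $(R,X)$ is constant given $(X,Z,R)$. Under either hypothesis on $D^*$, therefore, $\mathbf Y\perp\!\!\!\perp A\mid X,Z,R$ holds for both $A=D^*$ and $A=D$.

Fix $x$, $k$, and $r$ with $\Pr_x(R=r)>0$. The multiplication rule, applied in the order $(Y(k),R)$, then $Z$, then $A$, gives

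$$
\Pr\nolimits_x(Y(k)=y,R=r,A=d)=\Pr\nolimits_x(Y(k)=y,R=r)\sum_z\Pr\nolimits_x(Z=z)\Pr\nolimits_x(A=d\mid Z=z,R=r).
$$

Here Assumption 1(b) removes the conditioning from the factor for $Z$, and the independence above removes $Y(k)$ from the factor for $A$.

The sum does not depend on $y$, and for $A=D$ it is positive by Assumption 3. Since $Y=Y(k)$ when $D=k$, the vector $\{\Pr_x(Y(k)=y,R=r,D^*=d)\}_y$ is thus a multiple of the nonzero vector $\{\Pr_x(Y=y,R=r,D=k)\}_y$. The multiple is the ratio of their totals, so

$$
\Pr\nolimits_x(Y(k)=y,R=r,D^*=d)=\Pr\nolimits_x(Y=y\mid D=k,R=r)\,\Pr\nolimits_x(D^*=d,R=r).
$$

If $\Pr_x(R=r)=0$, both sides vanish. Multiply by $w_k(d,y)$, sum over $k,d,r,y$, and average over $X$. The left side becomes $\sum_k\mathbb E[w_k(D^*,Y(k))]=\overline U(u;D^*)$, and the right side becomes that of (1). ∎

### B.2 Corollaries of Theorem 1

*Proof of Corollary 1.* Let $Q$ draw $X$ from its marginal law and the remaining variables from $\Pr(\cdot\mid X,Z=z)$, which is well defined by Assumption 1(c). By Assumption 1(b), the law of $(D,\mathbf Y)$ under $Q$ is the original law of $(D(z),\mathbf Y)$. The law $Q$ inherits Assumptions 1(a), 2, and 3, and it satisfies 1(b) because $Z$ is constant. Appendix B.1 did not use 1(c), so (1) holds under $Q$ with $D^*=D$. This is the stated formula. ∎

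*Proof of Corollary 2.* Definition 1 gives $u(d,\mathbf y)=v(d,y_d)+\sum_k\tilde u^k_{y_k}$. The last sum is free of $d$ and cancels in the difference. By Assumption 1,

$$
\mathbb E\{v(D(z),Y(D(z)))\mid X\}=\mathbb E\{v(D,Y)\mid Z=z,X\}.
$$

Subtracting the two arms and averaging over $X$ completes the proof. ∎

### B.3 Proof of Theorem 2

Consistency and Assumptions 2 and 3 give $m_{ky}(S)=\Pr(Y(k)=y\mid S)$. Because $D^*$ is a function of $S$,

$$
\mathbb E\phi=\mathbb E\sum_{k,y}w_k(D^*,y)\,m_{ky}(S)=\overline U(u;D^*).
$$

Fix a fold and condition on its training data. With probability tending to one, $\hat p_k(S)\ge\lambda_D/2$ almost surely for every $k$. On that event,

$$
\mathbb E[\hat\phi-\phi\mid S]=\sum_{k,y}w_k(D^*,y)\,\frac{\{p_k(S)-\hat p_k(S)\}\{m_{ky}(S)-\hat m_{ky}(S)\}}{\hat p_k(S)}.
$$

The Cauchy–Schwarz inequality, applied for each $(z,r)$, shows that $\hat\phi-\phi$ has mean $o_p(n^{-1/2})$ given the training data. Uniform consistency makes its variance $o_p(1)$. By Chebyshev's inequality, its sum over the fold is $o_p(n^{1/2})$. Adding the folds gives $\widehat U=n^{-1}\sum_i\phi_i+o_p(n^{-1/2})$, and the central limit theorem applies because $\phi$ is bounded. ∎
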